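# Learnability of separable problems can be characterized under Martin's axiom

Claude

*Autonomous unpublished manuscript*

**Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff showed that learnability can be independent of ZFC, and deduced that general learning has no analogue of the VC dimension. We show that a characterization exists under Martin's axiom, a consequence of the continuum hypothesis. It covers every separable problem: the losses are bounded Borel functions on a Polish space, the admissible distributions and benchmarks form an analytic set, and countably many hypotheses suffice to approach the optimal loss under every distribution. For randomized, universally measurable learners, such a problem is unlearnable if and only if, at some fixed accuracy, every sample size has a hard prior. Worst-case and Bayesian sample complexity agree up to a factor of two in the accuracy $\epsilon$ and $\lceil 2/\epsilon\rceil$ additional examples. The characterization is itself independent of ZFC. For finitely supported distributions and arbitrary hypothesis classes, we prove in ZFC that finite priors characterize randomized learnability exactly on domains of cardinality below $\aleph_\omega$.**

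The usual proof that a problem cannot be learned is a no-free-lunch argument. One draws the data distribution at random from a prior, and shows that a small sample leaves even a learner who knows the prior far from optimal. The fundamental theorem of PAC learning says that, in binary classification, this argument finds every obstacle to learning.

We ask whether the same is true of learning in general. For a wide class of problems we prove that it is, provided one familiar axiom is added to Zermelo–Fraenkel set theory with choice (ZFC). We also prove that ZFC alone does not suffice.

## General learning problems

The VC dimension characterizes binary classification [1,2]. Related quantities characterize regression [3] and multiclass classification [4]. Vapnik's general setting [5] contains all of these, together with clustering and stochastic optimization. In that setting, learnability is equivalent to the existence of a stable learner that approximately minimizes the empirical loss [6]. This condition still asks for a learner, and gives no certificate that none exists.

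Ben-David et al. [7] found a barrier to doing better. In the problem of estimating the maximum (EMX), the learner must choose, from a given family, a set of nearly maximal probability. They proved that the finite subsets of $[0,1]$ are learnable under finitely supported distributions exactly when $2^{\aleph_0}<\aleph_\omega$. They deduced that no first-order property of set systems provably governs the sample complexity of EMX. Hart [8] showed that their problem has no Borel learner. Lechner and Ben-David [9] ruled out scale-free dimensions for several other learning tasks.

The closest positive results concern particular kinds of problems. Pestov [10] used Martin's axiom to learn VC classes of measurable sets without further regularity assumptions. Asilis et al. [11] showed that transductive supervised learning is determined by finite subproblems, under compactness assumptions on the loss. Ben-David, Mansouri and Mehrotra [12] characterized deterministic proper positive-only learning on domains smaller than $\aleph_\omega$.

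We study *separable* problems. The examples come from a Polish space, and the losses are Borel with values in $[0,1]$. Some countable set of hypotheses must approach the optimal loss under every distribution. This holds when hypotheses have finite descriptions, when the losses are continuous in the example, and under the usual pointwise separability assumption of empirical process theory. The admissible distributions, paired with the loss to be matched on each, may form any analytic set. Agnostic learning, realizable learning and learning under distributional assumptions are therefore treated together. Learners may randomize, and their loss must be universally measurable.

## Characterization of learnability

The *regret* of a learner is its expected loss minus the benchmark. Let $M(\epsilon)$ be the least sample size with which one learner has regret at most $\epsilon$ on all admissible distributions.

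The *Bayes regret* of a prior is the best average regret attainable when the prior is known. Let $D(\epsilon)$ be the least sample size at which no prior has Bayes regret above $\epsilon$. We call $D$ the *prior dimension*. For example, a shattered set of size $2m$ with random labels gives a prior whose Bayes regret with $m$ examples is at least $1/4$.

**Theorem.** *Assume Martin's axiom. For every separable learning problem and every $\epsilon>0$, the sample complexity of randomized measurable learners satisfies*

$$D(\epsilon)\le M(\epsilon)\qquad\text{and}\qquad M(2\epsilon)\le D(\epsilon)+\lceil 2/\epsilon\rceil .$$

*In particular, the problem is learnable if and only if $D(\epsilon)$ is finite for every $\epsilon>0$.*

Martin's axiom (MA) [13] follows from the continuum hypothesis, hence from the axiom of constructibility. It also follows from the proper forcing axiom. These competing extensions of ZFC therefore give the same answer here.

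Some additional axiom is needed. Suppose that every customer of a shop returns on infinitely many days. Having seen the schedules of a few customers, we must choose at least $k$ disjoint periods so that a new customer is likely to come in each of them. A known prior makes this easy: choose each period long enough. Under MA, the theorem gives a learner whose sample size does not depend on $k$. We show that in another model of ZFC there is no such learner, measurable or not.

## Learning and minimax

The theorem exchanges two quantifiers: from a learner for each prior, it produces one learner for all priors. The minimax theorem of Wald [14] does this under regularity and compactness assumptions. That of Le Cam [15] does it with generalized procedures, which need not be functions of the sample.

For ordinary learners the exchange is false at every fixed sample size. Suppose the learner must name a natural number that is at least as large as the next example. Every prior has Bayes regret zero. Now take a learner that uses $n$ examples. Put mass $1/(n+1)$ on a number exceeding its possible answers to the all-zero sample, and put the remaining mass on $0$. Its regret is at least $1/(e(n+1))$. So the additive term of order $1/\epsilon$ in the theorem is necessary.

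The same example suggests the remedy: answer with the largest number observed. This is the first level of the compression scheme of Ben-David et al. [7]. Boix-Adserà [16] obtained a related bound for distilling one countable class into another. We show that, under MA, two such maxima close the minimax gap in every separable problem.

The proof has two parts. We first construct an ideal loss function, which meets the Bayesian bound on all distributions but need not belong to any learner. This part adapts Choquet's capacitability argument [17] and Mokobodzki's use of convexity in transfinite constructions [18,19]. We then approximate the ideal function by a transfinite family of sequences of learners. One maximum selects a sequence, and a second selects a term of it.

## Dimensions and provability

The theorem has a consequence that needs no additional axiom. If ZFC proves that an explicitly defined separable problem is unlearnable, then ZFC proves that it has hard priors (Corollary 1). In this sense, no-free-lunch arguments account for every provable impossibility of learning such a problem.

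We also treat the framework of [7], in which distributions are finitely supported and nothing is assumed about the hypothesis class. There we use priors supported on finitely many distributions, so each witness involves finitely many points. They characterize randomized learnability on a domain exactly when its cardinality is below $\aleph_\omega$ (Theorem 3).

Neither result contradicts the impossibility theorem of [7]. The prior dimension depends on a scale, and its witnesses have no bounded size, so it is not a first-order property.

## Learnability and hard priors

We begin with the definitions, then state Theorem 1 and its consequences, and then prove it. Standard facts about Borel and analytic sets are taken from [20].

**Learning problems.** A *learning problem* consists of a domain $Z$, a nonempty set $H$ of hypotheses, a loss $\ell:H\times Z\to[0,1]$, and a nonempty set $\mathcal T$ of tasks. A *task* is a pair $\tau=(P,v)$, where $P$ is a distribution on $Z$ and $v\in[0,1]$ is a benchmark. Write

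$$\ell(h,Q)=\mathbb E_{z\sim Q}\,\ell(h,z),\qquad \mathrm{opt}(Q)=\inf_{h\in H}\ell(h,Q).$$

In agnostic learning $v=\mathrm{opt}(P)$, and in realizable learning $v=0$. In EMX the hypotheses are sets and $\ell(h,z)=\mathbf 1[z\notin h]$.

A *learner* $A$ with $m$ examples maps each $S\in Z^m$ to a finitely supported distribution on $H$. Its *loss function* is $u_A(S,z)=\mathbb E_{h\sim A(S)}\ell(h,z)$. For a function $u$ on $Z^{m+1}$ put

$$r(\tau,u)=\int u\,dP^{m+1}-v .$$

The regret of $A$ on $\tau$ is $r(\tau,u_A)$. The problem is *learnable* if, for every $\epsilon>0$, some learner has regret at most $\epsilon$ on every task. When $v=\mathrm{opt}(P)$, Markov's inequality shows that this agrees with the usual $(\epsilon,\delta)$ definition.

**Definition 1 (separable problem).** *A problem is separable if:*

- *$Z$ is Polish and each $\ell(h,\cdot)$ is Borel;*
- *$\mathcal T$ is an analytic subset of $\mathrm{Prob}(Z)\times[0,1]$;*
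- *some countable $H_0\subseteq H$ satisfies $\mathrm{opt}(Q)=\inf_{h\in H_0}\ell(h,Q)$ for every Borel distribution $Q$.*

*For separable problems, learners are required to be measurable, meaning that $u_A$ is universally measurable.*

The third condition holds if each $\ell(h,\cdot)$ is the pointwise limit of a sequence of losses from $H_0$. It also holds if all losses are continuous: for each rational $q$, the open sets $\{Q:\ell(h,Q)<q\}$ have a countable subfamily with the same union.

**Priors.** A *prior* is a Borel probability measure $\pi$ concentrated on $\mathcal T$. Write $r(\pi,u)=\int r(\tau,u)\,d\pi(\tau)$. Draw $(P,v)\sim\pi$ and then $(S,z)\sim P^{m+1}$. Let $Q_S$ be the conditional distribution of $z$ given $S$.

**Definition 2 (prior dimension).** *The Bayes regret of $\pi$ with $m$ examples is*

$$\beta_m(\pi)=\mathbb E\,[\mathrm{opt}(Q_S)-v].$$

*Let $B_m=\sup_\pi\beta_m(\pi)$. The prior dimension $D(\epsilon)$ is the least $m$ with $B_m\le\epsilon$, or $\infty$ if there is none.*

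**The minimax theorem.**

**Theorem 1.** *Consider a separable problem, integers $m\ge0$ and $n\ge1$, and $\eta>0$.*

1. *Every measurable learner with $m$ examples has worst-case regret at least $B_m$.*
2. *Under MA, some measurable learner with $m+n$ examples has regret at most $B_m+\frac{2}{n+1}+\eta$ on every task.*

The main theorem follows by taking $m=D(\epsilon)$, $n=\lceil2/\epsilon\rceil$ and $\eta$ small enough. We record two further consequences before giving the proof.

**Corollary 1.** *Suppose a problem, with hypotheses coded by reals, is defined by formulas that quantify only over integers and reals. If ZFC proves that it is separable and not learnable, then ZFC proves that $D(\epsilon)=\infty$ for some $\epsilon>0$.*

*Proof.* We use the standard method of eliminating the continuum hypothesis [21]. Forcing with countable partial functions from $\omega_1$ to $\mathbb R$ makes the continuum hypothesis true and adds no reals [22]. The problem, its priors and their Bayes regrets are therefore unchanged. The extension satisfies ZFC, so the problem is unlearnable there. By Theorem 1, some $D(\epsilon)$ is infinite there, and hence in the ground model. ∎

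**Corollary 2.** *Assume MA, and consider binary classification on $\mathbb R^d$ with an analytic set of tasks. Suppose a universally measurable prediction rule $p(S,x)\in\{0,1\}$ has regret at most $\epsilon$ on every task, using $m$ examples. Then a randomized learner that outputs only thresholded ReLU networks with rational weights has regret at most $2\epsilon$, using $m+\lceil2/\epsilon\rceil$ examples.*

*Proof.* These networks form a countable class, which approximates every Borel classifier under every Borel distribution. Given a prior, replace $p$ by a Borel function equal to it almost everywhere, and approximate $p(S,\cdot)$ under $Q_S$. This gives $B_m\le\epsilon$ for the class of networks. ∎

*Proof of Theorem 1, part 1.* Fix a prior $\pi$ and a measurable learner $A$. The function $u_A$ is measurable for the completed law of $(S,z)$. Conditioning first on the task and then on $S$ gives

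$$r(\pi,u_A)=\mathbb E\big[\mathbb E_{h\sim A(S)}\ell(h,Q_S)-v\big]\ge\beta_m(\pi).$$

The left side is at most the worst-case regret of $A$. ∎

The rest of this section proves part 2.

**Tools.** Let $\mathfrak c=2^{\aleph_0}$. We use two consequences of MA [13,22].

- **(M1)** For a Borel probability measure on a Polish space, a union of fewer than $\mathfrak c$ null sets is null. Consequently, a union of fewer than $\mathfrak c$ measurable sets is measurable in the completion.
- **(M2)** If fewer than $\mathfrak c$ subsets of $\mathbb N$ have all their finite intersections infinite, then some infinite set is contained, up to finitely many elements, in each of them.

We also use Fan's minimax theorem [23]. If $X$ is compact and convex, $Y$ is convex, and $f(x,y)$ is affine in each variable and continuous in $x$, then $\inf_y\max_x f=\max_x\inf_y f$.

**Reduction to continuous losses.** Fix a Borel injection $\iota:Z\to[0,1]$. The map

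$$z\mapsto\big(\iota(z),(\ell(h,z))_{h\in H_0}\big)$$

is a Borel isomorphism of $Z$ onto a Borel subset of $[0,1]\times[0,1]^{H_0}$. It carries $\mathcal T$ to an analytic set and turns the losses into coordinate functions. It preserves priors and their Bayes regrets. A measurable learner on the product pulls back to a measurable learner on $Z$. So we may assume that $Z$ is compact and metrizable, $H$ is countable, and all losses are continuous.

Put $b=B_m$ and $\Omega=Z^{m+1}$. Let $\mathcal U$ be the set of functions

$$u(S,z)=\sum_{h\in H'}a_h(S)\,\ell(h,z),$$

where $H'\subseteq H$ is finite and the $a_h$ are continuous, nonnegative and sum to $1$. Each is the loss function of a learner. The set $\mathcal U$ is a convex subset of $C(\Omega)$, and $r(\tau,u)$ is continuous in $\tau$ for $u\in\mathcal U$.

**Definition 3 (adequate set).** *A convex set $\mathcal C\subseteq\mathcal U$ is adequate if $\inf_{u\in\mathcal C}r(\pi,u)\le b$ for every prior $\pi$.*

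The set $\mathcal U$ is adequate. Indeed, given $\pi$ and $\gamma>0$, choose a Borel map $S\mapsto h(S)$ with $\ell(h(S),Q_S)\le\mathrm{opt}(Q_S)+\gamma$. There are finitely many disjoint compact sets, of total probability above $1-\gamma$, on each of which this map is constant. A continuous partition of unity that agrees with it on these sets gives $u\in\mathcal U$ with $r(\pi,u)\le b+2\gamma$.

**Fixing the loss almost everywhere.** Let $\lambda$ be a Borel probability measure on $\Omega$. We want to prescribe the loss on a set of full $\lambda$-measure. Other priors may put their mass on $\lambda$-null parts of that set, so the prescription has to suit them too.

For convex $\mathcal C\subseteq\mathcal U$, nonempty analytic $\mathcal T'\subseteq\mathcal T$ and $c\in\mathbb R$, define $G(\mathcal C,\mathcal T',c)\subseteq L^2(\lambda)$ as follows. It consists of the classes of Borel functions $\varphi:\Omega\to[0,1]$ for which some Borel set $W$ with $\lambda(W)=1$ has this property:

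> $(*)$ For every prior $\pi$ on $\mathcal T'$, every Borel probability measure $\nu$ on $\Omega$ and every $\gamma>0$, there is $u\in\mathcal C$ with $r(\pi,u)<c+\gamma$ and $\int_W|u-\varphi|\,d\nu<\gamma$.

Property $(*)$ survives shrinking $W$, so membership does not depend on the representative $\varphi$. The set $G$ increases with $\mathcal C$ and $c$, and decreases with $\mathcal T'$.

**Lemma 1.** *If $\mathcal C$ is adequate, then $G(\mathcal C,\mathcal T,b)$ is nonempty and weakly compact. This holds in ZFC.*

*Proof.* We omit $\mathcal C$ from the notation and begin with three observations.

First, each $G(\mathcal T',c)$ is weakly compact. It is bounded. It is convex, since we can intersect two sets $W$ and take convex combinations in $\mathcal C$. To see that it is norm closed, let $\varphi_i\to\varphi$ in $L^2(\lambda)$, with witnesses $W_i$. Pass to a subsequence that converges almost everywhere. Let $W$ be the set of points of $\bigcap_iW_i$ at which $\varphi_i\to\varphi$. Then $\int_W|\varphi_i-\varphi|\,d\nu\to0$ for every $\nu$, so $W$ is a witness for $\varphi$.

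Second, if analytic sets $\mathcal T_j$ increase to $\mathcal T'$, then

$$\bigcap_jG(\mathcal T_j,c)\subseteq G(\mathcal T',c).\tag{1}$$

To see this, intersect the countably many witnesses. Given a prior $\pi$ on $\mathcal T'$, let $\pi_j$ be $\pi$ conditioned on $\mathcal T_j$, for large $j$. Then $|r(\pi,u)-r(\pi_j,u)|\le2(1-\pi(\mathcal T_j))$ for all $u$, and this bound tends to zero.

Third, $\bigcap_{j\ge1}G(\mathcal T,b+1/j)\subseteq G(\mathcal T,b)$, again by intersecting witnesses. By compactness, it remains to show that $G(\mathcal T,c)\ne\varnothing$ for every $c>b$.

Suppose that $G(\mathcal T,c)$ is empty. Write $\mathcal T=\psi(\mathbb N^{\mathbb N})$ with $\psi$ continuous. For a finite sequence $s$, let

$$N_s=\{\sigma\in\mathbb N^{\mathbb N}:\sigma_i\le s_i\text{ for all }i<|s|\}.$$

The sets $\psi(N_{s^\frown j})$ increase to $\psi(N_s)$. So if $G(\psi(N_s),c)$ is empty, then (1) and compactness give $j$ for which $G(\psi(N_{s^\frown j}),c)$ is empty. By recursion we obtain $s\in\mathbb N^{\mathbb N}$ such that

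$$G(\psi(N_{s|j}),c)=\varnothing\quad\text{for every }j.\tag{2}$$

The product $N=\prod_i\{0,\dots,s_i\}$ is compact, and so is $\psi(N)$. Apply the minimax theorem to $\mathcal C$ and the priors on $\psi(N)$. Adequacy gives a single $u\in\mathcal C$ with $r(\tau,u)<c$ for all $\tau\in\psi(N)$.

The open set $O=\{\sigma:r(\psi(\sigma),u)<c\}$ thus contains $N$. It also contains some $N_{s|j}$. Otherwise, points chosen from the sets $N_{s|j}\setminus O$ would have a subsequence converging to a point of $N\setminus O$. For this $j$, the function $u$ belongs to $G(\psi(N_{s|j}),c)$, with $W=\Omega$. This contradicts (2). ∎

**An ideal loss function.** We now apply Lemma 1 to every measure in turn.

**Lemma 2.** *Assume MA. There are a function $g:\Omega\to[0,1]$ and an increasing sequence $(\mathcal K_\alpha)_{\alpha<\mathfrak c}$ of families of compact subsets of $\Omega$ such that:*

- *(a) each $\mathcal K_\alpha$ is closed under finite unions and has fewer than $\mathfrak c$ members, and $g$ is continuous on each member;*
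- *(b) every Borel probability measure $\lambda$ on $\Omega$ satisfies $\sup_{K\in\mathcal K_\alpha}\lambda(K)=1$ for some $\alpha$;*
- *(c) for every $K\in\bigcup_\alpha\mathcal K_\alpha$ and $j\ge1$, the following set is adequate:*

$$\mathcal C(K,j)=\{u\in\mathcal U:|u-g|<1/j\text{ on }K\}.$$

*Proof.* List the Borel probability measures on $\Omega$ as $(\lambda_\alpha)_{\alpha<\mathfrak c}$. At each stage we add countably many compact sets and close under finite unions, so $|\mathcal K_\alpha|\le|\alpha|+\aleph_0$.

At stage $\alpha$, let $\mathcal K=\{\varnothing\}\cup\bigcup_{\alpha'<\alpha}\mathcal K_{\alpha'}$. The function $g$ is already defined on $\bigcup\mathcal K$, and (c) holds for $K\in\mathcal K$. For $K=\varnothing$, this is the adequacy of $\mathcal U$.

Work in $L^2(\lambda_\alpha)$. By Lemma 1, the sets $G(\mathcal C(K,j),\mathcal T,b)$, for $K\in\mathcal K$ and $j\ge1$, are nonempty and weakly compact. Any two contain a third, so they have a common element. Choose a Borel representative $\varphi:\Omega\to[0,1]$ of it, and a witness for each pair $(K,j)$. By (M1), some Borel set $W$ of full measure lies inside all these witnesses.

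If $w\in W\cap K$, then $(*)$ with $\nu=\delta_w$ gives $|\varphi(w)-g(w)|\le1/j$ for every $j$. So $\varphi$ agrees with $g$ wherever $g$ is already defined on $W$.

By Lusin's theorem, there are compact sets $L_1\subseteq L_2\subseteq\dots\subseteq W$ on which $\varphi$ is continuous, with $\lambda_\alpha(L_i)\to1$. Extend $g$ by $\varphi$ on their union, and put

$$\mathcal K_\alpha=\mathcal K\cup\{K\cup L_i:K\in\mathcal K,\ i\ge1\}.$$

A function continuous on two compact sets is continuous on their union, so (a) holds. Part (b) holds for $\lambda_\alpha$.

To verify (c) for $K\cup L_i$, fix $j$, a prior $\pi$ and $\gamma>0$. Consider the convex set

$$\mathcal D=\{u\in\mathcal C(K,j):r(\pi,u)<b+\gamma\}.$$

By $(*)$, members of $\mathcal D$ approximate $\varphi$ in $L^1(\nu)$ for every probability measure $\nu$ on $L_i$. They therefore approximate it uniformly on $L_i$. If they did not, the Hahn–Banach and Riesz theorems would give a signed measure $\mu$ on $L_i$ with $\inf_{u\in\mathcal D}\int(u-\varphi)\,d\mu>0$. This is ruled out by taking $\nu=|\mu|/\|\mu\|$. Hence $\mathcal D$ meets $\mathcal C(K\cup L_i,j)$, which proves (c).

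Every point mass appears in the list, so the recursion defines $g$ on all of $\Omega$. ∎

By (a) and (b), $g$ is universally measurable. Moreover,

$$r(\tau,g)\le b\quad\text{for every }\tau\in\mathcal T.\tag{3}$$

Indeed, for $\tau=(P,v)$, use (b) to choose $K$ with $P^{m+1}(K)>1-1/j$. Apply (c) to the prior concentrated on $\tau$, obtaining $u\in\mathcal C(K,j)$ with $r(\tau,u)<b+1/j$. Then $r(\tau,g)<b+3/j$, and $j$ is arbitrary.

**Two maxima.** It remains to turn $g$ into a learner.

*Proof of Theorem 1, part 2.* The sets $E_\alpha=\bigcup\mathcal K_\alpha$ increase to $\Omega$. Let $\rho(w)$ be the least $\alpha$ with $w\in E_\alpha$.

We first find, for each $\alpha$, a sequence $(u^\alpha_t)_{t\in\mathbb N}$ in $\mathcal U$ that converges to $g$ at every point of $E_\alpha$. Take a sequence $(u_i)$ that is dense in $\mathcal U$ for the uniform norm and repeats each term infinitely often. Each $\mathcal C(K,j)$ is nonempty and relatively open. So the sets $\{i:u_i\in\mathcal C(K,j)\}$, for $K\in\mathcal K_\alpha$ and $j\ge1$, have all their finite intersections infinite. The set given by (M2) indexes the required sequence.

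Fix a learner $A^\alpha_t$ with continuous weights and loss function $u^\alpha_t$. Let $t_\alpha(w)$ be the least $t$ such that

$$|u^\alpha_{t'}(w)-u^\alpha_{t''}(w)|\le\eta\quad\text{for all }t',t''\ge t,$$

or $\infty$ if there is none. This is a Borel function. If $w\in E_\alpha$, then $t_\alpha(w)$ is finite, and $|u^\alpha_t(w)-g(w)|\le\eta$ for all $t\ge t_\alpha(w)$.

*The learner.* It receives $S\in Z^m$ and $n$ further examples $z_1,\dots,z_n$. With $w_i=(S,z_i)$, it takes

$$\alpha^*=\max_{i\le n}\rho(w_i),\qquad t^*=\max_{i\le n}t_{\alpha^*}(w_i),$$

and outputs $A^{\alpha^*}_{t^*}(S)$.

*Its loss.* Let $z_{n+1}$ be the test example. Put $w_{n+1}=(S,z_{n+1})$ and $\bar\alpha=\max_{i\le n+1}\rho(w_i)$. Call an index in $\{1,\dots,n+1\}$ *exceptional* if it is the unique maximizer of $\rho(w_i)$ or the unique maximizer of $t_{\bar\alpha}(w_i)$. At most two indices are exceptional.

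If $n+1$ is not exceptional, then $\alpha^*=\bar\alpha$ and $t^*\ge t_{\alpha^*}(w_{n+1})$. The learner's loss is then at most $g(w_{n+1})+\eta$.

*Measurability.* Let $\lambda$ be any Borel probability measure on $\Omega$. By (M1), the sets $E_\alpha$ and the level sets of $\rho$ are $\lambda$-measurable. Some $E_\alpha$ has full measure, and it is the union of fewer than $\mathfrak c$ level sets. Only countably many of these have positive measure. The union of the others is null, by (M1).

Now take any Borel probability measure on $Z^{m+n+1}$, and apply this to the law of each $w_i$. Outside a null set, the space splits into countably many Borel pieces on which every $\rho(w_i)$ is constant. On each piece, the output, the loss and the set of exceptional indices are Borel. All three are therefore universally measurable.

*The bound.* Fix a task. By symmetry, the index $n+1$ is exceptional with probability at most $2/(n+1)$. The point $w_{n+1}$ has law $P^{m+1}$. By (3), the regret is at most $b+\eta+2/(n+1)$. ∎

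**Remark.** *If all distributions in $\mathcal T$ are absolutely continuous with respect to one Borel probability measure $\mu$, then MA is unnecessary and the learner can be Borel.* Apply Lemma 1 once, with $\mathcal C=\mathcal U$ and $\lambda=\mu^{m+1}$. By $(*)$, the resulting $\varphi$ satisfies (3) and is the $\lambda$-almost everywhere limit of a sequence in $\mathcal U$. The second maximum alone, with a default output when it is infinite, gives regret at most $B_m+1/(n+1)+\eta$.

## Independence of the characterization

We now formalize the shop example. An example is a pair $(k,V)$, where $k\ge1$ and $V\subseteq\mathbb N$ is infinite. A hypothesis $h$ is a finite collection of pairwise disjoint finite intervals of $\mathbb N$. Its loss is $0$ if it has at least $k$ intervals and $V$ meets all of them, and is $1$ otherwise. The tasks are all pairs $(P,0)$ with $P$ Borel. We call this the *scheduling problem*. It is a separable EMX problem.

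Every distribution $Q$ has $\mathrm{opt}(Q)=0$. Choose $k_0$ that bounds $k$ with probability at least $1-\gamma$. Then choose $k_0$ consecutive intervals, each long enough to meet $V$ with probability at least $1-\gamma/k_0$. The loss is at most $2\gamma$. It follows that $B_0=0$, so $D(\epsilon)=0$ for all $\epsilon>0$.

**Theorem 2.** *After adding $\aleph_\omega$ Cohen reals to any model of ZFC, every learner for the scheduling problem has worst-case regret at least $1/2$ over finitely supported distributions. No measurability of the learner is assumed.*

Together with Theorem 1, this shows that the characterization of separable problems by the prior dimension is independent of ZFC, provided ZFC is consistent.

It also shows, in ZFC, that no Borel learner solves the scheduling problem. A regret bound for a given Borel learner over finitely supported distributions is a $\Pi^1_1$ statement, so it would persist in the extension. Thus the learner in Theorem 1 cannot in general be Borel.

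*Proof of Theorem 2.* Fix a learner with $m$ examples and an integer $N\ge2$, and put $k=2^N$. Let $e(V_1,\dots,V_m)$ be an integer exceeding every endpoint of every hypothesis in the support of its output on $(k,V_1),\dots,(k,V_m)$.

We will find infinite sets $V_i^0,V_i^1$, for $1\le i\le N$, and integers $0=t_0<\dots<t_k\le T$ such that:

1. For each $i$, every block $[t_{j-1},t_j)$ is disjoint from at least one of $V_i^0,V_i^1$. Both sets are disjoint from $[t_k,T)$.
2. For each $c\in\{0,1\}^N$, we have $e\le T$ on every $m$-tuple from $V_1^{c_1},\dots,V_N^{c_N}$.

These properties suffice. An interval inside $[0,T)$ that meets both $V_i^0$ and $V_i^1$ contains one of $t_1,\dots,t_{k-1}$. There are at most $k-1$ disjoint such intervals. So no hypothesis inside $[0,T)$ has loss $0$ on both $(k,V_i^0)$ and $(k,V_i^1)$.

Choose $c$ uniformly, and let $P_c$ be the law of $(k,V_i^{c_i})$ for a uniform index $i$. With probability $(1-1/N)^m$, the test index $i$ is not among the training indices. The sample then does not depend on $c_i$, so the expected loss is at least $1/2$. Some $P_c$ therefore gives regret at least $\frac12(1-1/N)^m$. Letting $N\to\infty$ proves the bound.

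We construct the sets by a density argument. Conditions are finite partial functions from $\omega_\omega\times\mathbb N$ to $\{0,1\}$. Let $C_\xi$ be the generic subset of $\mathbb N$ at coordinate $\xi$, which is infinite. Fix a name for $e$ and a condition $p$.

For each $m$-tuple $\vec\xi$ of coordinates, choose a maximal antichain below $p$ that decides $e(C_{\xi_1},\dots,C_{\xi_m})$. It is countable. For a finite set $a$ of coordinates, let $F(a)$ be the countable set of coordinates mentioned by the antichains for tuples from $a$.

Following Kuratowski [24], choose $\zeta_{2N},\dots,\zeta_1$ in this order. Take $\zeta_j\in\omega_j\setminus\omega_{j-1}$, not mentioned by $p$, and outside

$$\bigcup\big\{F(a\cup\{\zeta_{j+1},\dots,\zeta_{2N}\}):a\subseteq\omega_{j-1}\text{ finite}\big\}.$$

This is possible because the union has size at most $\aleph_{j-1}$. The resulting set $I$ of $2N$ coordinates satisfies $\zeta\notin F(I\setminus\{\zeta\})$ for all $\zeta\in I$. Rename its elements $\zeta_i^0,\zeta_i^1$, and let $V_i^0,V_i^1$ be the corresponding generic sets.

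List $\{0,1\}^N$ as $c^1,\dots,c^k$, and extend $p$ in $k$ steps. Before step $j$, the domain of the condition meets $I\times\mathbb N$ exactly in $I\times[0,t_{j-1})$. Call the $N$ coordinates selected by $c^j$ *active*. For each $m$-tuple of active coordinates in turn, adjoin a compatible member of its antichain. By the choice of $I$, this adds nothing on the inactive coordinates of $I$. Then choose $t_j>t_{j-1}$ beyond all positions mentioned, and fill the undefined entries of $I\times[0,t_j)$ with zeros.

Finally, choose $T\ge t_k$ above all the decided values of $e$, and fill $I\times[t_k,T)$ with zeros. The resulting condition forces both properties. Since $p$ was arbitrary, the required sets exist in the extension. ∎

## Finite priors and cardinalities

In this section we use the framework of [7]. All distributions in $\mathcal T$ are finitely supported. Otherwise $Z$, $H$, $\ell$ and $\mathcal T$ are arbitrary, and learners need not be measurable. They may still randomize. Let $B_m^{\rm fin}$ be the supremum of $\beta_m(\pi)$ over priors supported on finitely many tasks.

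**Theorem 3.** *The following hold in ZFC, for finitely supported distributions and randomized learners.*

1. *Every learner with $m$ examples has worst-case regret at least $B^{\rm fin}_m$.*
2. *Suppose $|Z|\le\aleph_k$ with $k$ finite. For all $n\ge1$ and $\eta>0$, some learner with $m+n$ examples has regret at most $B^{\rm fin}_m+\frac{k+1}{n+1}+\eta$ on every task.*
3. *If $|Z|\ge\aleph_\omega$, then no condition that depends only on the restrictions of a family to finite subsets of $Z$ characterizes EMX learnability on $Z$.*

For agnostic learning under all finitely supported distributions, $B_m^{\rm fin}$ depends only on the restrictions of the losses to finite sets. So such restrictions determine learnability on $[0,1]$ if and only if $2^{\aleph_0}<\aleph_\omega$. The statement that decides the example of [7] also decides whether a characterization by finite restrictions exists.

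*Proof.* Part 1 is proved as in Theorem 1, with finite sums.

For part 2, let $\mathcal V$ be the convex set of loss functions of learners with $m$ examples. For a finite prior, $\inf_{u\in\mathcal V}r(\pi,u)=\beta_m(\pi)$. Given finitely many tasks and $\gamma>0$, the minimax theorem therefore gives one $u\in\mathcal V$ with regret at most $B_m^{\rm fin}+\gamma$ on all of them.

Each $r(\tau,\cdot)$ is continuous on the compact space $[0,1]^{Z^{m+1}}$. Hence some $g$ in the closure of $\mathcal V$ satisfies $r(\tau,g)\le B_m^{\rm fin}$ for every task. For each $S$ and finite $Y\subseteq Z$, choose a finite mixture $A(S,Y)$ of hypotheses whose loss is within $\eta$ of $g(S,\cdot)$ on $Y$.

We obtain $Y$ from $z_1,\dots,z_n$ by the construction of [7,24]. Give each infinite subset of $Z$ a well-order whose type is its cardinality. Start with $Y=Z$. While $Y$ is infinite, replace it by its initial segment up to and including the largest $z_i$. The cardinality drops at each step, so there are at most $k+1$ steps.

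Run this procedure also on $z_1,\dots,z_{n+1}$. At most $k+1$ indices are ever the unique maximizer. If $n+1$ is not one of them, the two runs coincide and $z_{n+1}\in Y$. By symmetry, the test point lies outside $Y$ with probability at most $(k+1)/(n+1)$. The learner $A(S,Y)$ thus has the stated regret.

For part 3, the family of finite subsets of $Z$ and the family of all subsets have the same finite restrictions. The latter is learned by outputting $Z$. By Lemma 1 and Theorem 1 of [7], the former has no deterministic EMX learner when $|Z|\ge\aleph_\omega$. It has no randomized learner either, since a finite mixture of finite sets can be replaced by their union. ∎

## Conclusion

Under Martin's axiom, hard priors are the only obstacle to learning a separable problem with a randomized measurable learner. The gap between Bayesian and worst-case learning, which can be present at every fixed sample size, is closed by $O(1/\epsilon)$ further examples. Without the axiom, hard priors still account for every impossibility that ZFC can prove about an explicitly defined separable problem.

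The characterization has limits. It is a duality theorem, and does not supply shattered configurations of bounded size. Its learners are not algorithms, and Theorem 2 shows that they cannot always be Borel. We do not know whether the countable subclass in Definition 1 can be dispensed with for Borel-parametrized hypothesis classes.

## References

1. Vapnik, V. N. & Chervonenkis, A. Y. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280 (1971).
2. Blumer, A., Ehrenfeucht, A., Haussler, D. & Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* **36**, 929–965 (1989).
3. Alon, N., Ben-David, S., Cesa-Bianchi, N. & Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* **44**, 615–631 (1997).
4. Brukhim, N., Carmon, D., Dinur, I., Moran, S. & Yehudayoff, A. A characterization of multiclass learnability. In *Proc. FOCS* (2022).
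5. Vapnik, V. N. *Statistical Learning Theory* (Wiley, 1998).
6. Shalev-Shwartz, S., Shamir, O., Srebro, N. & Sridharan, K. Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* **11**, 2635–2670 (2010).
7. Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A. & Yehudayoff, A. Learnability can be undecidable. *Nat. Mach. Intell.* **1**, 44–48 (2019).
8. Hart, K. P. Machine learning and the continuum hypothesis. arXiv:1901.04773 (2019).
9. Lechner, T. & Ben-David, S. Inherent limitations of dimensions for characterizing learnability of distribution classes. In *Proc. COLT* (2024).
10. Pestov, V. PAC learnability versus VC dimension: a footnote to a basic result of statistical learning. In *Proc. IJCNN* (2011); arXiv:1104.2097.
11. Asilis, J., Devic, S., Dughmi, S., Sharan, V. & Teng, S.-H. Transductive learning is compact. In *Proc. NeurIPS* (2024).
12. Ben-David, S., Mansouri, F. & Mehrotra, A. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737 (2026).
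13. Martin, D. A. & Solovay, R. M. Internal Cohen extensions. *Ann. Math. Logic* **2**, 143–178 (1970).
14. Wald, A. *Statistical Decision Functions* (Wiley, 1950).
15. Le Cam, L. *Asymptotic Methods in Statistical Decision Theory* (Springer, 1986).
16. Boix-Adserà, E. Towards a theory of model distillation. arXiv:2403.09053 (2024).
17. Choquet, G. Theory of capacities. *Ann. Inst. Fourier* **5**, 131–295 (1954).
18. Meyer, P.-A. Limites médiales, d'après Mokobodzki. In *Séminaire de Probabilités VII*, 198–204 (Springer, 1973).
19. Dellacherie, C. & Meyer, P.-A. *Probabilities and Potential C* (North-Holland, 1988).
20. Kechris, A. S. *Classical Descriptive Set Theory* (Springer, 1995).
21. Platek, R. A. Eliminating the continuum hypothesis. *J. Symb. Logic* **34**, 219–225 (1969).
22. Kunen, K. *Set Theory: An Introduction to Independence Proofs* (North-Holland, 1980).
23. Fan, K. Minimax theorems. *Proc. Natl Acad. Sci. USA* **39**, 42–47 (1953).
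24. Kuratowski, C. Sur une caractérisation des alephs. *Fund. Math.* **38**, 14–17 (1951).
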